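\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{amp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]

\title{A Short Proof of Natural Localization for\\ Image-to-Image Translation with Adversarial Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{pan} analyzed image-to-image translation through a localization theorem: once the generator sends each source chart into its own target chart, their form of the adversarial loss splits into independent tasks on paired charts. We prove this theorem in two sentences. The charts of a disjoint atlas lie at infinite geodesic distance, so only one weight matrix can have finite cost. The proof compares no integrals, does not use their separation assumption, and gives uniqueness whenever the optimal value is finite. For the looser reading in which charts are clusters at finite distance, we obtain the same closed form by taking the expectation of one inequality. This also closes a gap in the original argument. Finally, we localize the Wasserstein loss itself by one resampling step, with no change of Riemannian metric.
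\end{abstract}

\section{Introduction}

A generative adversarial net \citep{goodfellow} trains a generator to produce samples that a discriminator cannot tell from data. \citet{isola} applied the conditional version to image-to-image translation, with an objective of the form
\[
\min_G\ \mathcal L_{\mathrm{adv}}(G)+\lambda\,\mathcal L_{L_1}(G).
\]
In their experiments the second term alone gave blurred images, and the first term alone gave sharp images with artifacts.

To explain this, \citet{pan} took $\mathcal L_{\mathrm{adv}}$ to be the Wasserstein loss \citep{arjovsky} and modeled each set of images as a manifold with $K$ disjoint charts. Their main theorem, the \emph{natural localization of adversarial loss} (their Theorem 3.1), solves the inner minimization for every generator that pairs source charts with target charts. They reach it in two stages.
\begin{itemize}
\item The infimum over couplings is replaced by a minimum over $K\times K$ weight matrices. This stage factorizes the coupling, absorbs one factor into the Riemannian metric, and renormalizes.
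\item The matrix problem is solved by comparing paired with unpaired integrals, under a separation assumption called \emph{inner-relatedness}, and summing the comparisons. This stage is the theorem proper.
\end{itemize}

We know of no other proof of the theorem. The closest results concern class-preserving optimal transport. \citet[Proposition 1]{rakotomamonjy} show that the diagonal matching of classes is optimal under cyclical monotonicity. They fix both marginals of the weight matrix, whereas only one is fixed here. \citet[Section 3.1]{zhang} give a condition on the diameters and distances of two pairs of clusters under which optimal transport preserves the clusters. Inner-relatedness is the non-strict form of the strict separation property of \citet{balcan}. Disconnected image manifolds were studied by \citet{khayatkhoei} as an obstacle for continuous generators.

Our observation is that the disjoint atlas already decides the matrix problem, so that nothing has to be compared. After fixing the setting (Section \ref{sec:prelim}), we make three contributions.
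\begin{enumerate}
\item A two-sentence proof of the theorem, with one assumption fewer (Theorem \ref{thm:main}).
\item A one-inequality proof that remains valid when the charts are arbitrary measurable clusters at finite distance (Theorem \ref{thm:finite}).
\item A direct localization of the Wasserstein loss, which bypasses the first stage (Theorem \ref{thm:wass}).
\end{enumerate}
The three proofs are independent of each other, and none uses a lemma of \citet{pan}. The generalization condition in that paper is a separate claim. It does not hold as stated (Appendix \ref{app}).

\section{Preliminaries}\label{sec:prelim}

We recall the setting of \citet{pan}. Write $[K]=\{1,\dots,K\}$. All maps and costs are measurable. Integrals take values in $[0,\infty]$, and $0\cdot\infty=0$.

\subsection{Image Manifolds and Their Measures}

\begin{amp}\label{amp:atlas}
The source and target spaces $\mathcal M$ and $\mathcal N$ are smooth manifolds. Each has an atlas of $K$ charts with pairwise disjoint domains, denoted $U_1,\dots,U_K$ and $V_1,\dots,V_K$ respectively.
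\end{amp}

Each $U_i$ carries a probability measure $\mu_i$, and each $V_j$ a probability measure $\nu_j$. These are the measures $\tilde\mu_i,\tilde\nu_j$ of \citet{pan}.

\subsection{Distances on the Target Manifold}

Let $d$ be the geodesic distance of a Riemannian metric on $\mathcal N$. Thus $d(x,y)$ is the infimum of the lengths of curves in $\mathcal N$ from $x$ to $y$, which is $\infty$ if there is no such curve. The theorem is stated for a reweighted distance, written $d'_{\mathcal N}$ in the original and $c$ here.

\begin{amp}\label{amp:cost}
The cost $c$ is a distance function of the form $c(x,y)=\Delta(x,y)\,d(x,y)$, with $\Delta\ge0$.
\end{amp}

A distance is positive at distinct points, so $\Delta$ is positive there too. Hence $c(x,y)=\infty$ whenever no curve joins $x$ to $y$. Theorem \ref{thm:main} uses nothing else about $c$, so it applies equally to the geodesic distance of any Riemannian metric on $\mathcal N$.

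\subsection{The Matrix Form of the Adversarial Loss}

\begin{defn}[PTI-family of \citealp{pan}]
For a permutation $p$ of $[K]$, let $F_p$ be the set of generators $G:\mathcal M\to\mathcal N$ with $G(U_i)\subset V_{p(i)}$ for all $i$.
\end{defn}

Let $\mathbf H(K)$ be the set of nonnegative $K\times K$ matrices $A$ whose columns sum to $K$, that is, $\sum_iA^{ij}=K$ for every $j$. Put
\[
C_{ij}(G)=\int_{U_i}\int_{V_j}c(G(s),t)\,d\nu_j(t)\,d\mu_i(s),
\qquad
J(G,A)=\sum_{i,j}A^{ij}C_{ij}(G).
\]
The problem to be solved is $\min_{G\in F_p}\min_{A\in\mathbf H(K)}J(G,A)$. Given $p$, let $A^*\in\mathbf H(K)$ have the entry $K$ at each position $(i,p(i))$ and $0$ elsewhere.

\section{Natural Localization of Adversarial Loss}

\subsection{Closed-Form Solution on Paired Charts}

\begin{thm}[Natural localization; \citealp{pan}, Theorem 3.1]\label{thm:main}
Under Assumptions \ref{amp:atlas} and \ref{amp:cost}, for every permutation $p$ and every $G\in F_p$,
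\begin{equation}\label{eq:main}
\min_{A\in\mathbf H(K)}J(G,A)=J(G,A^*)=K\sum_{i=1}^K C_{i,p(i)}(G).
\end{equation}
If this value is finite, $A^*$ is the only minimizer.
\end{thm}

\begin{proof}
The $V_j$ are disjoint open sets covering $\mathcal N$, so no curve joins two of them, and $C_{ij}(G)=\infty$ whenever $j\ne p(i)$. Hence $J(G,A)=\infty$ unless $A$ vanishes at all these positions, in which case its column sums force $A=A^*$.
\end{proof}

By Eq.~\ref{eq:main}, the problems
\[
\min_{G\in F_p}\ \min_{A\in\mathbf H(K)}J(G,A)
\qquad\text{and}\qquad
\min_{G\in F_p}\ \sum_{i=1}^K C_{i,p(i)}(G)
\]
have the same objective up to the factor $K$. This is the equivalence asserted by \citet{pan}. The $i$th summand depends only on the restriction $G:U_i\to V_{p(i)}$, so the second problem consists of $K$ independent tasks.

\subsection{Charts at Finite Distance}

The proof above takes the words ``atlas'' and ``geodesic distance'' in their standard meaning. One may prefer to think of the charts as clusters at finite distance, such as cells of a connected manifold or subsets of pixel space. Then a separation assumption is needed.

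\begin{amp}[Inner-relatedness]\label{amp:related}
The families $\{U_i\}$ and $\{V_j\}$ are measurable partitions of measurable spaces $\mathcal M$ and $\mathcal N$. The cost $c:\mathcal N\times\mathcal N\to[0,\infty]$ satisfies, for every $j$,
\begin{equation}\label{eq:related}
c(y,t)\le c(z,t)\qquad\text{whenever } y,t\in V_j\text{ and }z\notin V_j.
\end{equation}
\end{amp}

Since distances are symmetric, this is the hypothesis of the original proof. \citet{pan} impose it on $d$, take $\Delta$ to be compatible with it, and apply it to the product $c=\Delta d$.

\begin{thm}\label{thm:finite}
Under Assumption \ref{amp:related} alone, Eq.~\ref{eq:main} holds for every $p$ and every $G\in F_p$.
\end{thm}

\begin{proof}
Number the source charts so that $p$ is the identity, and draw all $s_i\sim\mu_i$ and $t_j\sim\nu_j$ independently. Among $G(s_1),\dots,G(s_K)$, only $G(s_j)$ shares a chart with $t_j$, so Eq.~\ref{eq:related} gives
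\[
\sum_j\sum_i A^{ij}\,c(G(s_i),t_j)\ \ge\ K\sum_j c(G(s_j),t_j)
\qquad\text{for all }A\in\mathbf H(K).
\]
Taking expectations gives $J(G,A)\ge J(G,A^*)$.
\end{proof}

\subsection{Discussions}

\paragraph{Comparison with the original proof.}
The original proof has three steps. It applies inner-relatedness at a generated point. It integrates to get $C_{ij}\ge C_{i,p(i)}$ along each row. It then sums these inequalities with weights $A^{ij}$. The proof of Theorem \ref{thm:main} needs none of these steps, only the textbook fact that a curve is connected.

The proof of Theorem \ref{thm:finite} keeps the idea of \citet{pan} of integrating Eq.~\ref{eq:related}, but applies it at the target point. It is only slightly shorter than theirs, and its main gain is that the summation becomes valid. Their summation treats the rows of $A$ as summing to $K$, while $\mathbf H(K)$ constrains the columns. The row comparison alone cannot give the result. For example, take
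\[
C=\begin{pmatrix}1&2\\4&3\end{pmatrix},\qquad
A=\begin{pmatrix}2&2\\0&0\end{pmatrix}\in\mathbf H(2).
\]
Each diagonal entry of $C$ is the smallest in its row, yet $A$ costs $6$ and $A^*=2I$ costs $8$.

\paragraph{Sharpness.}
For a finite cost, no weaker condition than Eq.~\ref{eq:related} gives Eq.~\ref{eq:main} for all measures and generators. Suppose $c(z,t)<c(y,t)$ with $y,t\in V_j$ and $z\in V_i$, $i\ne j$. Let $p$ be the identity, and let all target measures be point masses, with $\nu_j=\delta_t$. Let $G\in F_p$ be constant on each chart, equal to $y$ on $U_j$ and to $z$ on $U_i$. Moving the weight in column $j$ of $A^*$ to row $i$ then strictly lowers $J$.

\section{Localization of the Wasserstein Loss}

\subsection{A Direct Decomposition}

The matrix problem was introduced in order to study the Wasserstein loss. That loss can also be localized directly. For probability measures $\alpha$ on $\mathcal M$ and $\beta$ on $\mathcal N$, put
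\[
W_G(\alpha,\beta)=\inf\ \mathbb E\,c(G(S),T),
\]
where the infimum is over all couplings of $S\sim\alpha$ and $T\sim\beta$. Let $\mu=\frac1K\sum_i\mu_i$ and $\nu=\frac1K\sum_j\nu_j$. For $c=d$, the quantity $W_G(\mu,\nu)$ is the adversarial loss in Eq.~7 of \citet{pan}.

\begin{thm}\label{thm:wass}
Under Assumption \ref{amp:related}, for every $p$ and every $G\in F_p$,
\[
W_G(\mu,\nu)=\frac1K\sum_{i=1}^K W_G(\mu_i,\nu_{p(i)}).
\]
\end{thm}

The proof reroutes part of a plan while keeping its marginals, a standard device in optimal transport \citep[Chapters 4 and 5]{villani}.

\begin{proof}
Again take $p$ to be the identity. The average of $K$ couplings, one for each pair $(\mu_j,\nu_j)$, is a coupling of $\mu$ and $\nu$. This proves ``$\le$''.

Conversely, let $(S,T)$ couple $\mu$ and $\nu$. The events
\[
E_j=\{S\notin U_j,\ T\in V_j\},\qquad E_j'=\{S\in U_j,\ T\notin V_j\}
\]
both have probability $1/K-\mathbb P(S\in U_j,\,T\in V_j)$. On each $E_j$ of positive probability, let $S'$ be an independent draw from the law of $S$ given $E_j'$. Elsewhere let $S'=S$. Almost surely, $S'\in U_j$ if and only if $T\in V_j$. For measurable $B\subset U_j$, the equality $\mathbb P(E_j)=\mathbb P(E_j')$ gives
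\[
\mathbb P(S'\in B)=\mathbb P(S\in B,\,T\in V_j)+\mathbb P(S\in B,\,T\notin V_j)=\mu_j(B)/K.
\]
So, conditionally on $T\in V_j$, the pair $(S',T)$ couples $\mu_j$ and $\nu_j$. By Eq.~\ref{eq:related}, replacing $S$ by $S'$ does not raise the cost. Therefore
\[
\mathbb E\,c(G(S),T)\ \ge\ \mathbb E\,c(G(S'),T)\ \ge\ \frac1K\sum_j W_G(\mu_j,\nu_j).\qedhere
\]
\end{proof}

\subsection{Relation to the Matrix Form}

The local terms in Theorem \ref{thm:wass} are transport costs, while those in Eq.~\ref{eq:main} are integrals against product measures. The two cannot be interchanged. Take $K=1$, $\mathcal M=\mathcal N=\mathbb R$, and $\mu=\nu$ standard Gaussian. The identity map has Wasserstein loss $0$. But $C_{11}(G)>0$ for every generator $G$ and every distance $c$, because $G(s)\ne t$ almost surely when $s$ and $t$ are independent.

Thus the passage to the matrix form in \citet{pan} changes the problem. Theorems \ref{thm:main} and \ref{thm:finite} establish their theorem about the matrix form. Theorem \ref{thm:wass} is the corresponding statement for the loss they started from.

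\section{Conclusion and Further Directions}

For a disjoint atlas with a geodesic distance, natural localization holds because every other weight matrix has infinite cost. For clusters at finite distance, it holds because each target image is at least as close to a generated image in its own cluster as to one outside it. The second reason also localizes the Wasserstein loss.

These results describe the loss within a fixed family $F_p$. Whether a training algorithm enters such a family and stays in it is a further question, which depends on the parametrization of the generator.

\begin{thebibliography}{9}

\bibitem[Arjovsky et~al.(2017)]{arjovsky}
Arjovsky, M., Chintala, S., and Bottou, L.
Wasserstein generative adversarial networks. In \emph{ICML}, 2017.

\bibitem[Balcan et~al.(2008)]{balcan}
Balcan, M.-F., Blum, A., and Vempala, S.
A discriminative framework for clustering via similarity functions. In \emph{STOC}, 2008.

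\bibitem[Goodfellow et~al.(2014)]{goodfellow}
Goodfellow, I., Pouget-Abadie, J., Mirza, M., Xu, B., Warde-Farley, D., Ozair, S., Courville, A., and Bengio, Y.
Generative adversarial nets. In \emph{NIPS}, 2014.

\bibitem[Isola et~al.(2017)]{isola}
Isola, P., Zhu, J.-Y., Zhou, T., and Efros, A.~A.
Image-to-image translation with conditional adversarial networks. In \emph{CVPR}, 2017.

\bibitem[Khayatkhoei et~al.(2018)]{khayatkhoei}
Khayatkhoei, M., Elgammal, A., and Singh, M.
Disconnected manifold learning for generative adversarial networks. arXiv:1806.00880, 2018.

\bibitem[Pan et~al.(2018)]{pan}
Pan, X., Zhang, M., and Ding, D.
Theoretical analysis of image-to-image translation with adversarial learning. In \emph{ICML}, PMLR 80:4006--4015, 2018. arXiv:1806.07001.

\bibitem[Rakotomamonjy et~al.(2020)]{rakotomamonjy}
Rakotomamonjy, A., Flamary, R., Gasso, G., Alaya, M.~Z., Berar, M., and Courty, N.
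Optimal transport for conditional domain matching and label shift. arXiv:2006.08161, 2020.

\bibitem[Villani(2008)]{villani}
Villani, C.
\emph{Optimal Transport: Old and New}. Springer, 2008.

\bibitem[Zhang et~al.(2025)]{zhang}
Zhang, Y., Liu, S., and Cloninger, A.
OT score: An OT based confidence score for prototype-assisted source free unsupervised domain adaptation. arXiv:2505.11669, 2025.

\end{thebibliography}

\appendix
\section{On the Generalization Condition}\label{app}

We explain why we give no proof of Theorem 5.1 of \citet{pan}. Take $K=1$ and $\mathcal M=\mathcal N=\mathbb R$, and let $\mu=\nu$ be Gaussian with mean $0$ and variance $\sigma^2$. Let $\hat\mu,\hat\nu$ be the empirical measures of samples $s_1,\dots,s_n$ and $t_1,\dots,t_m$. Gaussians with fitted means work equally well. Write $D(\alpha,\beta)=\iint|x-y|\,d\alpha(x)\,d\beta(y)$.

In their terminology, $G$ generalizes with error $0$ if $D(G(\hat\mu),\nu)<D(\hat\nu,\nu)$ with high probability. Their theorem says that an $M_G$-Lipschitz generator generalizes only if
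\begin{equation}\label{eq:gen}
\epsilon+\frac1{nm}\sum_{i,j}|G(s_i)-t_j|
<\frac{\sigma}{\sqrt m}+2\sigma^2-M_G\Big(\frac{\sigma}{\sqrt n}+2\sigma^2\Big)
\end{equation}
holds with a probability that tends to $1$ as $n,m\to\infty$, for fixed $\epsilon>0$. Constant generators, with $M_G=0$ and hypothesis space $\{G\}$, refute both this implication and its converse.
\begin{itemize}
\item Let $\sigma=0.1$ and $G\equiv0$. Then $G$ generalizes, because $0$ is the unique minimizer of $x\mapsto\int|x-t|\,d\nu(t)$ and $\hat\nu\ne\delta_0$ almost surely. But the left side of Eq.~\ref{eq:gen} tends to $\epsilon+\sigma\sqrt{2/\pi}>0.07$, and the right side to $0.02$.
\item Let $\sigma=10$, $G\equiv50$ and $\epsilon=1$. The left side of Eq.~\ref{eq:gen} tends to a limit below $60$, and the right side to $200$. But $D(G(\hat\mu),\nu)\ge50$, while $D(\hat\nu,\nu)\to2\sigma/\sqrt\pi<12$. So $G$ does not generalize.
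\end{itemize}

\end{document}
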